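\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfnz}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{On paired calibrations for minimal networks in $\R^2$\\ and sums of Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A calibration certifies that a network solves the Steiner problem, but it may fail to exist. We show that, for suitable rows of points on the sides of a large equilateral triangle, the convex problem dual to paired calibrations encodes the existence of three Hermitian matrices with zero sum and spectra in prescribed finite sets. As a consequence, there are fifteen points for which no minimizer of the convexified problem takes finitely many values. Moreover, for every $n\geq15$, the configurations of $n$ points in (not necessarily strictly) convex position that admit a paired calibration by bounded measurable fields do not form a semialgebraic set: the integers can be defined from this set.
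\end{abstract}

\section{Introduction}

Given a set $S$ of $n$ points in the plane, the Steiner problem asks for
\begin{equation}\label{steiner}
\St(S)=\min\{\Ha^1(\Gamma):\ \Gamma\subset\R^2\text{ connected},\ S\subset\Gamma\}\,.
\end{equation}
The number of possible topologies grows very fast with $n$, so one would like to prove the minimality of a candidate without going through all of them. This is the purpose of calibrations. If $S$ lies on the boundary of a convex set, a network can be regarded as the interface of a partition, and one can use the \emph{paired calibrations} of Lawlor and Morgan~\cite{LM}. Other notions are based on currents with coefficients in a group~\cite{MM} and on covering spaces~\cite{ABP,Br,CP1}. Carioni and Pluda compared them in~\cite{CP2}, where they identify calibrations on coverings with paired calibrations for points in convex position.

A paired calibration also bounds from below the minimum $R(S)$ of a convex problem, the local convex envelope of Chambolle, Cremers and Pock~\cite{CCP}, in which the phases may take fractional values. Hence there is no calibration when $R(S)<\St(S)$. Calibrations are known for the vertices of an equilateral triangle and of a square~\cite{CP1,MM}, and local versions exist in great generality~\cite{FHLS,PP}. For the regular pentagon, instead, a competitor with values $0,\frac12,1$ beats the Steiner tree. This example is due to Bonafini~\cite{Bo} (see also~\cite{BO}) and was adapted to partitions in~\cite{CP2}. A gap of the same nature has recently been found for the Mumford--Shah functional~\cite{CPa}.

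\medskip

The study of competitors with finitely many values in~\cite[Sections 4 and 5]{CP2} suggests two questions. Is $R(S)$ always attained by such a competitor? For a fixed $n$, can the existence of a calibration be decided by finitely many algebraic conditions, for instance by comparing the Steiner tree with a finite list of fractional networks like the one for the pentagon? We answer both in the negative.

\medskip

The reason is that the convexified problem contains a problem about noncommuting matrices. Put a short row of points near the middle of each side of a large equilateral triangle. Suppose that every gap between consecutive points of a row has length either $1$ or at most $\frac12$, and let $A_i\neq\emptyset$ be the set of the positions of the midpoints of the unit gaps of the $i$--th row. In Theorem~\ref{main} we prove an explicit bound $R(S)\geq L$, and we show that a competitor whose values are multiples of $1/k$ attains $L$ if and only if there are Hermitian $k\times k$ matrices with
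\begin{equation}\label{horn}
X_1+X_2+X_3=0\,,\qquad \operatorname{spec}X_i\subset A_i\,.
\end{equation}
Moreover $R(S)=L$ if and only if \eqref{horn} can be solved up to arbitrarily small multiples of the identity, with no bound on $k$. Thus Steiner trees correspond to the scalar case of a version of Horn's problem, while calibrations see matrices of all sizes.

The first consequence is Theorem~\ref{nonatt}. Take five points at unit spacing centred on each side, and slide one row by $t\in[-\frac12,\frac12]$. Then $R(S)$ does not depend on $t$, but a minimizer with finitely many values exists only when $t$ is rational.

The second consequence is Theorem~\ref{nondef}, where calibrations are understood as bounded measurable fields and collinear points are allowed. For each $n\geq15$ the set of $n$--point configurations in convex position that admit a calibration is not semialgebraic. In fact $\Z$ is definable from this set in the real field. Since $\St$ is a semialgebraic function, in this sense it is more complicated to describe when the method works than to describe the solution of~\eqref{steiner}.

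\medskip

We pass from networks to matrices through the honeycombs of Knutson and Tao~\cite{KT}. It is known that networks with angles of $120$ degrees minimize a mass with coefficients in the hexagonal lattice~\cite{Mo,PP}. Our main task is to show that a row of points lets the ends of a honeycomb choose freely among the positions in $A_i$, and that no other competitor does better. For this we build a calibration, partly by duality and partly by hand. The facts on~\eqref{horn} used in the examples belong to the representation theory of star--shaped graphs~\cite{KRS,Os}, and we claim no novelty for them.

\medskip

The paper is organized as follows. Section~\ref{setting} contains the definitions. In Section~\ref{relation} we state the main theorem and reduce it to the construction of a calibration, which is carried out in Section~\ref{construction}. The two consequences are derived in Sections~\ref{example} and~\ref{existence}. The lemmas on matrices are proved in the Appendix.

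\section{Calibrations, convexification and honeycombs}\label{setting}

\subsection{Paired calibrations and the local convex envelope \cite{CCP,LM}}

We say that $S=\{p_1,\ldots,p_n\}$ is in \emph{convex position} if the interior $\Omega$ of its convex hull is not empty and $S\subset\partial\Omega$. We label the points anticlockwise and put $p_0=p_n$. Let $e_1,\ldots,e_n$ be the canonical basis of $\R^n$ and let $\overline u=e_j$ on the \emph{side} $[p_{j-1},p_j]$.

\begin{dfnz}[Convexified problem]
A \emph{competitor} is a function $u\in BV(\Omega,[0,1]^n)$ with $\sum_ju_j=1$. Its energy is
\[
\E(u)=\int_\Omega\Psi(Du)+\frac12\int_{\partial\Omega}|u-\overline u|_1\,d\Ha^1\,,\qquad
\Psi(q)=\sup\Big\{\sum_j\phi_j\cdot q_j:\ |\phi_j-\phi_h|\leq1\ \ \forall j,h\Big\}\,.
\]
We denote by $R(S)$ the minimum of $\E$, and by $R_k(S)$ its minimum among the competitors such that $ku$ has values in $\Z^n$.
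\end{dfnz}

Up to a factor $2$ and the usual relaxation of the boundary condition, $\E$ is the local convex envelope of~\cite{CP2,CCP}. A jump $\theta\in\R^n$ costs $\frac12|\theta|_1$ per unit length. The minima exist by the direct method. The equivalence between the Steiner problem and the minimal partition problem (see~\cite[Section 2]{CP2}) reads $R_1(S)=\St(S)$.

\begin{dfnz}[Calibration]\label{calibration}
A family of Lipschitz functions is \emph{compatible} if the difference of any two of them is $1$--Lipschitz. The \emph{value} of a compatible family $f=(f_1,\ldots,f_n)$ on $\R^2$ is
\[
\val(f)=\sum_{j=1}^n\big(f_j(p_j)-f_j(p_{j-1})\big)\,.
\]
We call $f$ a \emph{calibration} for $S$ if $\val(f)=\St(S)$.
\end{dfnz}

If $f$ is smooth and $\tau$ is the anticlockwise tangent to $\partial\Omega$, the divergence theorem gives
\begin{equation}\label{stokes}
\val(f)=\sum_j\int_\Omega(\partial_2f_j,-\partial_1f_j)\cdot Du_j+\sum_j\int_{\partial\Omega}(\overline u_j-u_j)\,\partial_\tau f_j\,d\Ha^1\leq\E(u)\,.
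\end{equation}
By mollification, every compatible family satisfies
\begin{equation}\label{weak}
\val(f)\leq R(S)\leq R_k(S)\leq\St(S)\,.
\end{equation}

\begin{rem}
The fields $2(\partial_2f_j,-\partial_1f_j)$ are bounded and divergence free, and their differences have norm at most $2$. Conversely, all such fields have Lipschitz potentials. So Definition~\ref{calibration} describes paired calibrations by bounded measurable fields, the natural class for duality~\cite{Fe}. It includes the approximately regular calibrations of~\cite{CP2}.
\end{rem}

\subsection{Honeycombs \cite{KT}}

Fix unit vectors $\nu_1,\nu_2,\nu_3$ with zero sum, in anticlockwise order. The index $i$ is always taken modulo $3$. Let $\tau_i=\nu_i^\perp$ be the anticlockwise rotation of $\nu_i$ by a right angle, and put
\[
x_i(z)=z\cdot\tau_i\,,\qquad s_i(z)=z\cdot\nu_i\,.
\]
A network with positive weights is \emph{balanced} at a point if the weighted sum of the unit tangents leaving that point is zero. If a finite network of segments is balanced except at some free ends $z$, with weights $m_z$ and outer unit tangents $d_z$, then its weighted length is
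\begin{equation}\label{maxwell}
\sum_z m_z\,z\cdot d_z\,.
\end{equation}
This is Maxwell's formula (see~\cite{GP}); it follows by adding the same identity over all segments.

\begin{dfnz}[Honeycomb]
A \emph{honeycomb} is a finite union of segments and half--lines with positive integer weights, balanced at every point, such that each segment is parallel to some $\nu_i$ and each half--line points in one of the directions $\nu_i$. Its $i$--th \emph{boundary list} consists of the values of $x_i$ on the half--lines of direction $\nu_i$, repeated according to their weights.
\end{dfnz}

\begin{thm}[{\cite[Theorem 2]{KT}}]\label{KT}
Three lists of $k$ real numbers are the boundary lists of a honeycomb if and only if they are the spectra of three Hermitian $k\times k$ matrices with zero sum.
\end{thm}

\subsection{Three rows of points}\label{rows}

From now on we fix $W\geq1$ and $\ell\geq\ell_0(W)$, where $\ell_0(W)$ is sufficiently large. We set
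\[
c=1-\tfrac{\sqrt3}2\,,\qquad y_i=\ell-s_i\,,\qquad\Delta=\{y_1,y_2,y_3\geq0\}\,,\qquad z_i(x)=\ell\nu_i+x\tau_i\,.
\]
Thus $(x_i,y_i)$ are Cartesian coordinates based at the midpoint of a side of the triangle $\Delta$.

\begin{dfnz}[Three--row configuration]
A \emph{row} is a finite set $Q\subset(-W,W)$ such that the largest gap between consecutive points has length $1$. A gap is \emph{long} if its length exceeds $\frac12$. Given rows $Q_1,Q_2,Q_3$, we put
\[
S=\bigcup_iz_i(Q_i)\,,\qquad L=3\ell-3c+\sum_i\diam Q_i\,.
\]
We denote by $A_i$ the set of the midpoints of the long gaps of $Q_i$, and by $\delta_i(a)$ the length of the gap with midpoint $a$.
\end{dfnz}

The sides of $\Omega$ are the gaps and three \emph{main sides}, which join different rows. We denote by $\hat e_i$ the value of $\overline u$ on the main side opposite to the $i$--th row, and by $\hat u_i$ the corresponding component of $u$.

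\begin{dfnz}[Admissible triple]
An \emph{admissible triple} of size $k$ is a triple $X=(X_1,X_2,X_3)$ of Hermitian $k\times k$ matrices such that $\operatorname{spec}X_i\subset A_i$ and $X_1+X_2+X_3=t(X)\,\Id$ for some $t(X)\in\R$. Its \emph{defect} is
\[
d(X)=\frac ck\sum_i\tr\big(\Id-\delta_i(X_i)\big)\geq0\,.
\]
\end{dfnz}

\section{Relation between the convexified problem and sums of matrices}\label{relation}

\begin{thm}\label{main}
Let $S$ be a three--row configuration, with $\ell\geq\ell_0(W)$, in which every long gap has length $1$. Then $R(S)\geq L$, and:
\begin{itemize}
\item[(i)] $R_k(S)=L$ if and only if there is an admissible triple of size $k$ with $t(X)=0$;
\item[(ii)] some competitor with finitely many values has energy $L$ if and only if there is an admissible triple with $t(X)=0$;
\item[(iii)] $R(S)=L$ if and only if $\inf|t(X)|=0$, the infimum being over all admissible triples.
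\end{itemize}
\end{thm}

After a common dilation, any three nonempty finite subsets of $\R$ occur as $A_1,A_2,A_3$ for some $W$. So every instance of~\eqref{horn} is represented.

The theorem follows from three propositions, which hold for all three--row configurations.

\begin{prop}\label{upper}
If $X$ is an admissible triple of size $k$ with $t(X)=0$, then $R_k(S)\leq L+d(X)$.
\end{prop}

\begin{proof}
Take a honeycomb whose boundary lists are the spectra of the $X_i$. Testing the balance condition against $\nu_1-\nu_3$, we see that from every vertex an edge leaves in direction $\nu_1$ or $-\nu_3$. Along such edges $x_1$ does not decrease, and following them we end on a half--line of direction $\nu_1$. Hence $x_1<W$ at every vertex, and likewise $x_2,x_3<W$. So all vertices are within distance $2W$ of the origin, and the honeycomb leaves $\Omega$ only at the points $z_i(a)$, $a\in A_i$. By~\eqref{maxwell} its weighted length in $\Omega$ is $3\ell k$.

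Let $u$ be locally constant off the honeycomb, with jump $\frac mk(\hat e_{i+2}-\hat e_{i+1})$ when an edge of weight $m$ parallel to $\nu_i$ is crossed in direction $\tau_i$. Such a function exists by the balance condition. We normalize it so that $u=\overline u$ on the main sides. The component $\hat u_i$ is nonincreasing in direction $\nu_i$ and vanishes far away in that direction, so it is nonnegative.

It remains to modify $u$ in the strips $\Omega\cap\{y_i<1\}$. For $a\in A_i$ consider the isosceles triangle with base angles $\pi/6$ erected on the gap with midpoint $a$. Let $u^a$ equal, in this triangle, the value of $\overline u$ on that gap. In the rest of the strip let $u^a=\hat e_{i+1}$ for $x_i<a$ and $u^a=\hat e_{i+2}$ for $x_i>a$. The energy of $u^a$ in the strip, including the boundary term on the row, is
\[
1+\diam Q_i-c\,\delta_i(a)\,.
\]
Replace $u$ in the strip by the average of $u^a$ over the $k$ eigenvalues $a$ of $X_i$. This changes nothing near $y_i=1$, and $ku$ is still integer valued. By convexity $\E(u)\leq L+d(X)$.
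\end{proof}

\begin{prop}\label{lower}
There is $\gamma>0$, depending only on $W$ and $\ell$, such that every three--row configuration has a compatible family of value $L+Z$, where
\[
Z=\inf\big\{d(X)+\gamma\,t(X)^2:\ X\text{ admissible}\big\}\,.
\]
\end{prop}

\begin{prop}\label{rigid}
If a competitor $u$ takes finitely many values and $\E(u)=L$, then there is an admissible triple with $t(X)=0$. If $ku$ is integer valued, there is one of size $k$.
\end{prop}

We postpone the proofs of the last two propositions to the next section.

\begin{proof}[Proof of Theorem~\ref{main}]
All defects vanish. Proposition~\ref{lower} and~\eqref{weak} give $R(S)\geq L+\gamma\inf t(X)^2$. This proves the lower bound and one implication in (iii). Statements (i) and (ii) then follow from Propositions~\ref{upper} and~\ref{rigid}.

Suppose finally that $t(X^h)\to0$, and let $S_h$ be obtained by translating $Q_1$ by $-t(X^h)$. Proposition~\ref{upper} gives $R(S_h)\leq L$ for large $h$. There are piecewise affine homeomorphisms between the convex hulls that send $S_h$ to $S$ and whose bi--Lipschitz constants tend to $1$. Transporting the competitors, we get $R(S)\leq L$.
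\end{proof}

\section{Construction of the calibration}\label{construction}

We first treat a problem with only three phases, in which each row is replaced by the set $T_i=z_i(A_i)$. Then we construct a compatible family near a single row, and finally we glue the pieces.

\subsection{The central part}

\begin{lemma}\label{central}
Given functions $\pi_i:A_i\to\R$, let
\[
V=\inf\Big\{\sqrt{9\ell^2+t(X)^2}+\frac1k\sum_i\tr\pi_i(X_i):\ k\geq1,\ X\text{ admissible of size }k\Big\}\,.
\]
There are $1$--Lipschitz functions $g_1,g_2,g_3$ on $\R^2$ with zero sum such that $g_i(z_i(a))+\pi_i(a)\geq V/3$ for all $i$ and $a\in A_i$.
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} Consider $\R^3/\R(1,1,1)$ with the norm $\|\theta\|=\max_i\theta_i-\min_i\theta_i$, and let $\omega_1,\omega_2,\omega_3$ be the classes of the basis vectors. The unit ball is the convex hull of the $\pm\omega_i$. We regard $\pi_i$ as a function on $T_i$ and put $T=\bigcup_iT_i$.

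For probability measures $m_i$ on $T_i$, let $\Lambda(m)$ be the infimum of the masses of the polyhedral $1$--chains with coefficients in this space and boundary $\sum_i\omega_im_i$. This infimum defines a seminorm on $0$--chains of total coefficient zero. By the Hahn--Banach theorem,
\[
\Lambda(m)=\max\Big\{\sum_i\int g_i\,dm_i:\ g_i\text{ is $1$--Lipschitz},\ \sum_ig_i=0\Big\}\,.
\]
It suffices to show that $\Lambda(m)+\sum_i\int\pi_i\,dm_i\geq V$ for all $m$. Indeed, the minimax theorem then gives $g$ with $\sum_i\min_{T_i}(g_i+\pi_i)\geq V$, and we can add constants with zero sum to the $g_i$.

By continuity we may take $m$ rational. On a fixed finite graph, rational chains with a given rational boundary are dense among the real ones. Clearing denominators, we are reduced to proving
\begin{equation}\label{goal}
\mathbb M(C)+k\sum_i\int\pi_i\,dm_i\geq kV
\end{equation}
when the measures $km_i$ are integer valued, $C$ has coefficients in the lattice generated by the $\omega_i$, and $\partial C=k\sum_i\omega_im_i$.

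\smallskip
\emph{Step 2: a minimizer.} We minimize the mass among rectifiable currents with this boundary and coefficients $\theta$ in the lattice. The mass is half the sum of the masses of the three integral currents with multiplicities $\theta_i-\theta_{i+1}$. So a minimizer $C$ exists by the Federer--Fleming compactness theorem, and by projection we may assume that it lies in the convex hull of $T$.

If we deform $C$ and reconnect it to $T$ by segments, the mass cannot decrease. Hence the first variation of the varifold with density $\|\theta\|$ is a vector measure concentrated on $T$. Every vector is a finite sum of unit vectors, so adding finitely many half--lines we obtain a stationary integral $1$--varifold. By~\cite{AA} such a varifold is a locally finite union of segments. Thus $C$ is polyhedral.

Each coefficient $\theta$ is a sum of $\|\theta\|$ elements $\pm\omega_i$. So $C$ is a sum of oriented edges of total length $\mathbb M(C)$, each carrying one \emph{colour} $\omega_i$. At every $z\in T_i$ add $km_i(\{z\})$ formal outgoing \emph{stubs} of colour $i$. Then, at every vertex, the number of incoming minus outgoing edges and stubs is the same for the three colours. We can therefore divide them into \emph{pairs} (one incoming and one outgoing, of the same colour) and \emph{triples} (one of each colour, all incoming or all outgoing). We regard the groups as distinct vertices of an abstract graph.

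A group without stubs can be moved without changing $\partial C$, so it is balanced. If it is a pair, the edge continues straight. If it is a triple, its angles are $120^\circ$ and we call it a \emph{junction}. A group with a stub lies in some $T_i$. It is either a \emph{leaf}, that is, the end of one incoming edge of colour $i$, or the origin of two edges of the other two colours.

\smallskip
\emph{Step 3: every group with a stub is a leaf.} Suppose that this fails at a point of $T_1$. Follow colour $2$ forwards and colour $3$ backwards. These edges form cycles and paths with ends in $T_2\cup T_3$, and their coefficients, with this orientation, are $\omega_2$ and $-\omega_3$. There are no cycles. Indeed, subtracting along a cycle the coefficient of one of its edges would erase that edge and leave coefficients of norm at most $1$ on the others. So one of the paths passes through $T_1$.

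Let $o=\ell\nu_1$. We claim that there is no junction in the annulus $10W\leq|z-o|\leq1000W$. Given a junction $z$ and a direction, we can walk from $z$ along edges that form an angle of at most $60^\circ$ with that direction, until we reach $T$. So every closed angle of $120^\circ$ with vertex $z$ meets $T$; this is the wedge argument of~\cite{GP}. From a point of the annulus, however, $T_1$ is seen under less than $12^\circ$ and, for large $\ell$, $T_2\cup T_3$ under less than $61^\circ$. This leaves an empty angle larger than $143^\circ$, and the claim follows.

The path therefore crosses the annulus inwards along a segment $[a,a']$ and outwards along a segment $[b',b]$, with coefficients $\alpha,\beta\in\{\omega_2,-\omega_3\}$ and total length at least $1980W$. Since $a$ and $b$ lie in the convex hull of $T$, the angle $\widehat{aob}$ is less than $70^\circ$. Let $z$ be the Fermat point of $a,b,o$. Replace the two segments by
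\[
\alpha[a,z]+\beta[z,b]+(\alpha-\beta)[z,o]+\alpha[o,a']+\beta[b',o]\,.
\]
The boundary is unchanged. As $\|\alpha-\beta\|\leq1$, the new piece has mass at most $2000W\sin65^\circ+20W<1980W$, a contradiction.

\smallskip
\emph{Step 4: the components are rotated honeycombs.} Consider a connected component of the abstract graph, of length $\lambda>0$. It has the same number $k'$ of leaves in each $T_i$, namely the number of outgoing junctions minus the number of incoming ones. There is an angle $|\vartheta|\leq60^\circ$ such that each of its oriented edges has one of the directions $\nu_1',\nu_2',\nu_3'$ obtained by rotating the $\nu_i$ by $\vartheta$.

Projecting each edge of colour $i$ on $\nu_i$ and summing, we find $\lambda\geq3\ell k'$. By~\eqref{maxwell} we have $\lambda=\sum z\cdot d_z$ over the leaves, and in particular $k'\geq1$. If $|\vartheta|\geq30^\circ$, each term is at most $\frac{\sqrt3}2\ell+W<\ell$, which is impossible. So $|\vartheta|<30^\circ$. The component lies in $\Delta$, hence $d_z\cdot\nu_i\geq0$ at a leaf $z\in T_i$, and this forces $d_z=\nu_i'$.

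Prolonging the leaves we obtain a honeycomb with respect to the $\nu_i'$. A leaf at $z_i(a)$ contributes $a\cos\vartheta-\ell\sin\vartheta$ to its $i$--th boundary list. Let $Y_i$ be the matrices given by Theorem~\ref{KT}, and put $X_i=(Y_i+\ell\sin\vartheta\,\Id)/\cos\vartheta$. This is an admissible triple of size $k'$ with $t=3\ell\tan\vartheta$, and the eigenvalues of $X_i$ are the positions of the leaves in $T_i$. By~\eqref{maxwell},
\[
\lambda=k'(3\ell\cos\vartheta+t\sin\vartheta)=k'\sqrt{9\ell^2+t^2}\,.
\]
Hence $\lambda+\sum_i\tr\pi_i(X_i)\geq k'V$. Summing over the components gives~\eqref{goal}.
\end{proof}

\subsection{Near one row}

Let $q_0<\dots<q_m$ be a row, with gaps of lengths $\delta_j$ and midpoints $a_j$. Put $\kappa=10^{-4}$ and define, for $y\geq0$,
\begin{align*}
w(x,y)&=\max_j\Big\{\delta_j-\kappa e^{-y}\min\big\{(x-a_j)^2,\tfrac1{25}\big\}\Big\}\,,\\
D(x,y)&=\max_{0\leq\theta\leq\pi/6}\big\{2y\sin\theta-w(x,y)(1-\cos\theta)\big\}\,.
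\end{align*}
Here $D$ is the extra length needed to connect the ends of a gap of length $w$ to the point at height $y$ above its midpoint. The small dips of $w$ penalize the positions other than the midpoints. We have $0.99\leq w\leq1$ and
\begin{equation}\label{Dprop}
D(x,0)=0\,,\qquad D\geq\max\{0,y-c\}\,,\qquad D=y-cw\quad\text{for }y\geq1\,.
\end{equation}

\begin{lemma}\label{row}
There are functions $G_1,\ldots,G_m$ on $\{y\geq0\}$ such that the family $\frac D2,-\frac D2,G_1,\ldots,G_m$ is compatible, $G_j=0$ wherever $D\geq1$, and $G_j(q_j,0)-G_j(q_{j-1},0)=\delta_j$.
\end{lemma}

\begin{proof}
We write $v(\alpha)=(\cos\alpha,\sin\alpha)$ and compute gradients at almost every point.

\smallskip
\emph{Step 1: the gradient of $D$.} The maximum defining $D$ is attained at $\theta=\min\{\frac\pi6,\arctan\frac{2y}w\}$. Thus $\sin\theta\leq3y$, and $\sin\theta\geq y/4$ if $y\leq2$. Let $a$ be a midpoint realizing the maximum in $w$; its gap has length at least $0.99$. Put $\lambda=\kappa e^{-y}(1-\cos\theta)\leq\kappa\sin^2\theta$.

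If $|x-a|<\frac15$, set $r=|x-a|$; then $\nabla D=(2\lambda(x-a),\,2\sin\theta-\lambda r^2)$. Otherwise set $r=0$; then $\nabla D=(0,\,2\sin\theta-\lambda/25)$. In both cases $r\leq|x-a_j|$ for all $j$, and
\begin{equation}\label{gradD}
\nabla D=\rho\,v\big(\tfrac\pi2+\psi\big)\,,\qquad\sin\theta\leq\rho\leq2\sin\theta\leq1\,,\qquad|\psi|\leq2\kappa r\sin\theta\leq\frac{ry}{1000}\,.
\end{equation}

\emph{Step 2: definition of $G_j$.} Let $v_0=v(\pi/6)$. For $z=(\xi,y)$ with $y\geq0$ put
\[
b(z)=\begin{cases}|z|&\text{if }\arg z\leq\pi/6\,,\\ |z+100v_0|-100&\text{otherwise.}\end{cases}
\]
This function is $C^1$ off the origin, and $\nabla b=v(\beta)$, where $\beta$ equals $\arg z$ or $\arg(z+100v_0)$ respectively. The angle $\beta$ is nonincreasing in $\xi$, and
\begin{equation}\label{beta}
\beta\geq\min\{\arg z,\tfrac\pi6\}\,,\qquad-\partial_\xi\beta\geq\frac y{500}\quad\text{for }0\leq\xi\leq\tfrac12,\ 0<y\leq2\,.
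\end{equation}
With $\xi_j=\max\{\frac{\delta_j}2-|x-a_j|,\,-2\}$, define
\[
G_j=\sign(x-a_j)\,\max\Big\{0,\ \min\Big\{\frac{\delta_j-D}2,\ \frac{\delta_j+D}2-b(\xi_j,y)\Big\}\Big\}\,.
\]
On the line $x=a_j$ we have $w\geq\delta_j$ and $b(\frac{\delta_j}2,y)\geq\frac{\delta_j}2\cos\theta+y\sin\theta\geq\frac{\delta_j+D}2$. The maximum vanishes there, so $G_j$ is Lipschitz. Clearly $G_j=0$ where $D\geq1$, and $G_j$ equals $-\delta_j/2$ at $(q_{j-1},0)$ and $\delta_j/2$ at $(q_j,0)$.

\smallskip
\emph{Step 3: the gradient of $G_j$.} Outside the set $\{D<b(\xi_j,y)<\frac{\delta_j+D}2\}$ we have $\nabla G_j\in\{0,\pm\frac12\nabla D\}$. Consider a point of this set, and put $z=(\xi_j,y)$ and $\alpha=\beta(z)$. Then $D<1$, so $y\leq2$ and $|z|<3$.

If $\arg z>\pi/6$, the inequality $b(z)>0$ gives $\cos(\arg z-\frac\pi6)>-\frac3{200}$. Then $\xi_j>-y$ and $|z|\leq2y$, whence $\alpha-\frac\pi6\leq\arcsin\frac{|z|}{100}\leq\frac y{40}$. In any case $\xi_j>-2$. Since $w\geq\delta_j-|x-a_j|$, we get $\frac w2-\xi_j\geq\frac12|x-a_j|\geq\frac r2$. So \eqref{beta} gives $\alpha\geq\beta(\frac w2,y)+\frac{ry}{1000}\geq\theta+|\psi|$.

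We conclude that $\nabla G_j$ equals
\begin{equation}\label{types}
v(\alpha)-\tfrac12\nabla D\quad\text{or}\quad v(-\alpha)+\tfrac12\nabla D\,,\qquad\text{with}\quad\theta+|\psi|\leq\alpha\leq\frac\pi6+\frac y{40}\,,\quad y\leq2\,,
\end{equation}
according to whether $x<a_j$ or $x>a_j$.

\smallskip
\emph{Step 4: compatibility.} We must show that the vectors~\eqref{types} and $\pm\frac12\nabla D$ form a set of diameter at most $1$. By~\eqref{gradD},
\[
|v(\alpha)-\nabla D|^2=1-2\rho\sin(\alpha-\psi)+\rho^2\leq1\,,
\]
and symmetrically $|v(-\alpha)+\nabla D|\leq1$. Two vectors of the same type in~\eqref{types} are at distance at most $1$, since their angles lie in $[0,\pi/3]$. The difference of two vectors of different types is $Y-\nabla D$, where $Y=v(\alpha)-v(-\alpha')$. We have $|Y|=2\sin\frac{\alpha+\alpha'}2\in[\rho,1+\frac y{20}]$, and the angle between $Y$ and $\nabla D$ is $|\frac{\alpha-\alpha'}2-\psi|<0.3$. Since $\rho\geq y/4$,
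\[
|Y-\nabla D|^2\leq|Y|^2-\tfrac32\rho|Y|+\rho^2\leq|Y|\big(|Y|-\tfrac\rho2\big)\leq\big(1+\tfrac y{20}\big)\big(1-\tfrac{3y}{40}\big)\leq1\,.\qedhere
\]
\end{proof}

\subsection{Gluing}

The next map makes the three central functions proportional to each other near each row.

\begin{lemma}\label{theta}
On $\{\sigma\in\R^3:\sum_i\sigma_i=0,\ \sigma_i\geq-0.51\ell\}$ there is a continuous piecewise affine map $\Theta$, with $\sum_i\Theta_i=0$, such that:
\begin{itemize}
\item[(1)] if $\sigma_i\geq0.9\ell$, then $\Theta_i=\sigma_i$ and the other two components equal $-\sigma_i/2$;
\item[(2)] on each piece and for each $i$, either $\Theta_i=\sigma_i$, or the linear part $\sum_jc_j\sigma_j$ of $\Theta_i$ satisfies $|\sum_jc_jv_j|\leq0.99$ whenever $|v_j-\nu_j|\leq\frac1{200}$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\sigma_1\geq\sigma_2\geq\sigma_3$ put
\[
\Theta_3=\max\Big\{\sigma_3,\,-\max\Big\{\frac{\sigma_1}2,\frac{2\ell}5+\frac{\sigma_1}{20}\Big\}\Big\}\,,\qquad
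\Theta_1=\min\Big\{\sigma_1,\,-\frac{\Theta_3}2+\frac{11}{20}(\sigma_1-\sigma_2)\Big\}\,,
\]
and $\Theta_2=-\Theta_1-\Theta_3$. If $\Theta_3=\sigma_3$, then $\Theta=\sigma$; this happens in particular when $\sigma_2=\sigma_3$. If $\sigma_1=\sigma_2$, then $\Theta_1=\Theta_2$. So $\Theta$ extends continuously by permutation of the indices.

If $\sigma_1\geq8\ell/9$, then $\Theta_3=-\sigma_1/2$. As $\sigma_2\leq0.51\ell-\sigma_1$, we also get $\Theta_1=\sigma_1$. This proves (1). In the remaining case $\Theta_3=-\frac{2\ell}5-\frac{\sigma_1}{20}$. Hence, whenever $\Theta_i\neq\sigma_i$, its linear part is one of
\[
-\tfrac12\sigma_1\,,\qquad-\tfrac1{20}\sigma_1\,,\qquad-\tfrac{19}{20}\sigma_1\,,\qquad\tfrac1{40}\sigma_1\pm\tfrac{11}{20}(\sigma_1-\sigma_2)\,.
\]
Since $|\nu_1-\nu_2|=\sqrt3$, all of them satisfy (2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
We work on the convex set $K=\{z\in\Delta:\operatorname{dist}(z,\Omega)\leq1\}$. A compatible family on $K$ extends to $\R^2$ by composition with the nearest point projection. On $K$ we have $s_i\geq-\frac\ell2-W-1$. The three sets $K_i=K\cap\{y_i\leq3\}$ are disjoint, and $|x_i|\leq W+5$ on $K_i$. Choose
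\[
\varepsilon=\min\Big\{\frac1{8\ell},\ \frac{c\kappa e^{-3}}{25(2W+5)^2}\Big\}\,,\qquad\gamma=\frac\varepsilon{7\ell}\,.
\]
Apply Lemma~\ref{central} with $\pi_i=c(1-\delta_i)/\varepsilon$. Admissible triples have $|t|\leq3W$, so $\sqrt{9\ell^2+t^2}\geq3\ell+t^2/(7\ell)$ and $\varepsilon V\geq3\varepsilon\ell+Z$. Thus
\begin{equation}\label{tips}
\varepsilon g_i(z_i(a))\geq\varepsilon\ell+\frac Z3-c\big(1-\delta_i(a)\big)\qquad\text{for }a\in A_i\,.
\end{equation}
In particular $g_i\geq\ell$ at the midpoint of a unit gap. Hence $g_i\geq-3\ell$ on $\Delta$, and $g_i\leq6\ell$ there because the sum is zero.

Put $\sigma_i=(1-\varepsilon)s_i+\varepsilon g_i$. These functions are $1$--Lipschitz and have zero sum. On $K$ they satisfy $|\sigma_i-s_i|\leq1$ and $|\nabla\sigma_i-\nu_i|\leq2\varepsilon\leq\frac1{200}$. By Lemma~\ref{theta} the functions $\Theta_i(\sigma)$ are well defined and $1$--Lipschitz on $K$.

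Fix $i$ and use the coordinates $(x,y)=(x_i,y_i)$. Let $D$ be the function associated with the row $Q_i$, and let $h=\ell+\frac Z3-c$. We claim that
\begin{equation}\label{glue}
2-c\leq h-\sigma_i(x,3)\leq D(x,3)\qquad\text{for }(x,3)\in K\,.
\end{equation}
The first inequality follows from $|\sigma_i-s_i|\leq1$. For the second, \eqref{tips} and the Lipschitz bound on $g_i$ give
\[
h-\sigma_i(x,3)\leq3-c\,\delta_i(a)+\frac\varepsilon6(x-a)^2\qquad\text{for all }a\in A_i\,,
\]
while $D(x,3)=3-cw(x,3)$. If the maximum in $w(x,3)$ is realized by a midpoint $a$ with $|x-a|\leq\frac15$, we use this $a$. Otherwise $w(x,3)=1-\kappa e^{-3}/25$, and we use the midpoint of a unit gap. In both cases the choice of $\varepsilon$ yields~\eqref{glue}.

Now define $\Phi=\Theta(\sigma)$ outside the sets $K_i$, and on $K_i$ put
\begin{equation}\label{Phi}
\Phi_i(x,y)=\max\{h-D(x,y),\ \sigma_i(x,3)\}\,,\qquad\Phi_{i+1}=\Phi_{i+2}=-\tfrac12\Phi_i\,.
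\end{equation}
By~\eqref{glue} and Lemma~\ref{theta} the $\Phi_i$ are continuous, hence $1$--Lipschitz, and have zero sum. Moreover $\Phi_i=h-D$ on $K_i\cap\{D<\frac32\}$. Let $F_i=\frac13(\Phi_{i+2}-\Phi_{i+1})$, so that $F_{i+1}-F_{i+2}=\Phi_i$.

To the main side opposite to the $i$--th row we assign the function $F_i$. To the $j$--th gap of that row we assign
\[
\tfrac12(F_{i+1}+F_{i+2})+G_j\,,
\]
with $G_j$ given by Lemma~\ref{row}. By~\eqref{Dprop}, $G_j$ vanishes for $y_i\geq2$.

This family is compatible. Where all the functions $G_j$ vanish, its members are convex combinations of $F_1,F_2,F_3$. On $K_i\cap\{D<\frac32\}$ we have $F_i=0$ and $F_{i+1}=-F_{i+2}=\frac12(h-D)$, so Lemma~\ref{row} applies.

Finally, the main side that ends at the $i$--th row carries $F_{i+1}$, and the one that starts from it carries $F_{i+2}$. Since $D=0$ on the row, its points contribute $h+\diam Q_i$ to the value. The total is $L+Z$.
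\end{proof}

\begin{proof}[Proof of Proposition~\ref{rigid}]
The functions $g_i=s_i$ satisfy~\eqref{tips} with $Z$ replaced by $0$. With this choice the previous construction gives a compatible family $f$ of value $L$. Consider the open set $U=\operatorname{int}K\cap\{y_1,y_2,y_3>2\}$. There, each member of $f$ is one of the $F_i$ or the average of two of them.

The $\Phi_i$ are piecewise $C^1$ on $U$. By Lemma~\ref{theta}, \eqref{Phi} and the formulas for $\nabla D$, at each point of $U$ every limit of $\nabla\Phi_i$ either equals $\nu_i$ or has norm less than $1$. In the band $2<y_i<3$, norm $1$ can occur only for $\Phi_i$, and only on the lines $x_i=a$ with $a\in A_i$. The same holds for convex combinations of these limits, hence for the cluster points of the gradients of the mollified functions.

Since $u$ takes finitely many values, $Du=\theta\otimes N\,\Ha^1$ on its jump set $J$, where $N$ is the unit normal. We include in $J$ the part of $\partial\Omega$ where $\theta=\overline u-u\neq0$, with the outer normal. Apply~\eqref{stokes} to mollifications $f^\eta$ of $f$. The integrand $\sum_j\theta_j\nabla f^\eta_j\cdot N^\perp$ is at most $\frac12|\theta|_1$, and its integral over $J$ tends to $L=\E(u)$. Along a subsequence it therefore tends to $\frac12|\theta|_1$ almost everywhere on $J$. At such a point, a cluster point $(\phi_j)$ of the gradients satisfies
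\[
(\phi_j-\phi_{j'})\cdot N^\perp=1\qquad\text{whenever }\theta_j>0>\theta_{j'}\,.
\]
The six vectors $\pm\nu_i$ are distinct. So in $U$ this is possible only if $j$ and $j'$ correspond to main sides, and $N$ determines which ones. We obtain, almost everywhere on $J\cap U$,
\begin{equation}\label{jumps}
\theta\otimes N=\mu\,(\hat e_{i+2}-\hat e_{i+1})\otimes\tau_i\qquad\text{for some $i$ and some }\mu>0\,.
\end{equation}
In the band $2<y_i<3$ the jumps lie on the lines $x_i=a$, $a\in A_i$. The main sides are not parallel to any $\nu_i$, so $u=\overline u$ on $\partial\Omega\cap U$.

By~\eqref{jumps}, the field $-\frac1{\sqrt3}\sum_i\hat u_i\nu_i$ has derivative $\mu\,\tau_i\otimes\tau_i\,\Ha^1$ on $J$, which is symmetric and positive semidefinite. On the convex set $\Omega\cap U$ it is then the gradient of a convex function $H$. The gradient takes finitely many values, so $H$ is the maximum of finitely many affine functions.

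The creases of $H$ form a finite network with edges parallel to the $\nu_i$ and weights $\mu$. It is balanced, because the jumps of $\nabla H$ around a vertex add up to zero. No crease ends on $\partial\Omega\cap U$, since $\nabla H$ has constant trace on each main side and its level sets are convex. In the $i$--th band the creases lie on the lines $x_i=a$ and have total weight $1$. We prolong them to half--lines.

If $ku$ is integer valued, we multiply the weights by $k$ and get a honeycomb with boundary lists of length $k$. In general, the balance conditions, written in the basis $\nu_1,\nu_2$, form a homogeneous linear system with integer coefficients. It has a positive solution, hence a positive integer solution, and again we get a honeycomb. In both cases Theorem~\ref{KT} gives the required triple.
\end{proof}

\section{An example in which all minimizers take infinitely many values}\label{example}

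In this section and in the next one $W=3$ and $\ell\geq\ell_0(3)$ is a fixed integer.

\begin{thm}\label{nonatt}
For $|t|\leq\frac12$ let $S_t$ be the configuration of fifteen points with rows
\[
Q_1=\{-2,-1,0,1,2\}-t\,,\qquad Q_2=Q_3=\{-2,-1,0,1,2\}\,.
\]
Then $R(S_t)=3\ell+9+\frac{3\sqrt3}2$. This minimum is attained by a competitor with finitely many values if and only if $t$ is rational.
\end{thm}

\begin{proof}
The stated value is $L$. An admissible triple with zero sum exists if and only if $t\,\Id$ is the sum of three Hermitian matrices with spectra in $\{\pm\frac12,\pm\frac32\}$. Taking traces shows that $t$ must then be rational. By Lemma~\ref{interval}, every rational number in $[-\frac12,\frac12]$ is obtained in this way. In particular $\inf|t(X)|=0$ for every $S_t$. The conclusion follows from Theorem~\ref{main} (iii) and (ii).
\end{proof}

\begin{rem}
For $|t|<\frac12$ there is no admissible triple of size $1$ with zero sum, so $R(S_t)<\St(S_t)$ and $S_t$ has no calibration. For irrational $t$, every competitor whose jump set is a finite network can be strictly improved.
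\end{rem}

\section{The configurations that admit a calibration}\label{existence}

Let $\mathcal C_n\subset\R^{2n}$ be the set of the $n$--tuples of distinct points in convex position, labelled anticlockwise, that admit a calibration according to Definition~\ref{calibration}.

\begin{thm}\label{nondef}
For every $n\geq15$, the set $\Z$ is first--order definable in $(\R,+,\cdot,<,\mathcal C_n)$. In particular $\mathcal C_n$ is not semialgebraic, and it is not definable in any o--minimal expansion of the real field.
\end{thm}

\begin{proof}
For $0<\eta<s<\frac12$ put $\lambda=1-\eta$, and let $S(s,\eta)$ have three equal rows
\[
\big\{-\tfrac32\lambda,\ -\tfrac12\lambda,\ \tfrac12\lambda,\ \lambda(1+s)-\tfrac12,\ \lambda(1+s)+\tfrac12\big\}\,.
\]
The gaps have lengths $\lambda$, $\lambda$, $\lambda s-\frac\eta2$ and $1$, and only the third is not long. If $n>15$, we add $n-15$ equally spaced points in the third gap of the first row. In every case $A_i=\lambda\{-1,0,1+s\}$. If the eigenvalue $\lambda(1+s)$ has total multiplicity $M$ in an admissible triple of size $k$, then
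\[
d(X)=c\eta\,(3-M/k)\,.
\]
The triple $(0,0,0)$ of size $1$ and Proposition~\ref{upper} give $\St(S(s,\eta))\leq L+3c\eta$.

Call $(s,\eta)$ \emph{good} if $S(s,\eta)\in\mathcal C_n$ and $\St(S(s,\eta))=L+3c\eta$. By~\eqref{weak}, this holds exactly when some compatible family has value at least $L+3c\eta$. The function $\St$ is semialgebraic, since it is the minimal length of a tree with at most $n-2$ additional vertices. So the set of good pairs is definable from $\mathcal C_n$.

Suppose that $s=1/k$ for an integer $k\geq3$. Lemma~\ref{discrete} (a) gives an admissible triple with zero sum and $M=k$. Then $R(S(s,\eta))\leq L+2c\eta$, and $(s,\eta)$ is not good for any $\eta$.

Suppose instead that $6/s\notin\N$. By Lemma~\ref{discrete} (b), an admissible triple with $|t(X)|<t_0/2$ consists of zero matrices. So $Z\geq\min\{3c\eta,\gamma t_0^2/4\}$, where $\gamma$ and $t_0$ do not depend on $\eta$. By Proposition~\ref{lower}, $(s,\eta)$ is good for all small $\eta$.

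Therefore the definable set
\[
B=\big\{6/s:\ 0<s<\tfrac12,\ \text{no $\eta\in(0,s)$ makes $(s,\eta)$ good}\big\}
\]
satisfies $\{18,24,30,\ldots\}\subset B\subset\N$. Hence $\Z=B-B+\{0,1,\ldots,5\}$.
\end{proof}

\begin{rem}
Fix an abstract weighted graph with $n$ marked vertices, such as the fractional network of the pentagon. Its least weighted length, when the marked vertices are placed at $S$, is a semialgebraic function of $S$. Hence, for $n\geq15$, no finite list of such graphs characterizes the nonexistence of calibrations by comparison with $\St(S)$.
\end{rem}

\begin{rem}
The calibrations in Theorem~\ref{nondef} come in part from the Hahn--Banach theorem, and we do not know whether they can be chosen approximately regular. Our examples contain collinear points, and we do not claim that fifteen is the least possible number. The statements concern paired calibrations and their dual problem; we have not treated the mass for currents introduced in~\cite{MM}.
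\end{rem}

\appendix
\section{Appendix: Three matrices with scalar sum}

The first lemma is an instance of stability for the canonical weight of a quiver~\cite{Ki,Sc}. The second uses the reflection functors of~\cite{KRS} and a standard dimension count. See~\cite{Os} for related results, including the use of the trace to exclude finite--dimensional solutions. We give direct proofs.

\begin{lemma}\label{interval}
For every rational $t\in[-\frac12,\frac12]$ there are Hermitian matrices $X_1,X_2,X_3$ with spectra in $\{\pm\frac12,\pm\frac32\}$ and sum $t\,\Id$.
\end{lemma}

\begin{proof}
Choose positive integers $m,m'$ with $t=3(m'-m)/k$, where $k=2(m+m')$. Since $|t|\leq\frac12$, we have $m,m'\leq k/3$. Let $\alpha_1,\ldots,\alpha_k$ be the numbers $-\frac32,-\frac12,\frac12,\frac32$ with multiplicities $m,m',m,m'$. Their mean is $t/3$, and
\begin{equation}\label{ranks}
\alpha_p-\frac t3=\frac2k\sum_q\sign(\alpha_p-\alpha_q)\,.
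\end{equation}
Among all triples in which each matrix has this spectrum, minimize $\tr M^2$, where $M=X_1+X_2+X_3$. The first variation shows that $M$ commutes with each $X_i$. As $\tr M=kt$, it suffices to prove that $M$ is scalar.

Suppose it is not. Let $H_1$ be its lowest eigenspace and $H_2=H_1^\perp$, of dimensions $k_1$ and $k_2$. For each $i$ choose an orthonormal basis of common eigenvectors of $X_i$ and $M$. In total there are $3k_1k_2$ choices of an index $i$ and of vectors $p\in H_1$, $q\in H_2$ in the $i$--th basis. Let $N_<,N_=,N_>$ count those for which the eigenvalues of $X_i$ satisfy $\alpha_p<\alpha_q$, $\alpha_p=\alpha_q$ and $\alpha_p>\alpha_q$.

By~\eqref{ranks}, the trace of $M-t\,\Id$ on $H_1$ is $\frac2k(N_>-N_<)$. It is negative, so $N_><N_<$.

Next, $N_<\leq k_1k_2$. Otherwise there are skew--Hermitian matrices $K_i$, not all zero, supported on the entries counted by $N_<$ and their transposes, such that $\sum_i[K_i,X_i]=0$. Indeed, this equation amounts to $k_1k_2$ complex linear conditions. Conjugating $X_i$ by $e^{\eta K_i}$ changes $\tr M^2$ by
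\[
-2\eta^2\sum_{i,p,q}|(K_i)_{pq}|^2(\alpha_q-\alpha_p)(M_{qq}-M_{pp})+O(\eta^3)\,,
\]
which contradicts minimality.

Finally, fix $i$. Suppose that the eigenvalue $a$ of $X_i$ has multiplicity $m_a$, a fraction $r_a$ of which lies in $H_1$. By $m_a\leq k/3$ and concavity,
\[
\sum_am_a^2\,r_a(1-r_a)\leq\frac k3\sum_am_ar_a(1-r_a)\leq\frac{k_1k_2}3\,.
\]
So $N_=\leq k_1k_2$. Altogether $N_<+N_=+N_><3k_1k_2$, a contradiction.
\end{proof}

\begin{lemma}\label{discrete}
Let $0<s<\frac12$, and consider triples of Hermitian matrices with spectra in $\{-1,0,1+s\}$ and sum $t\,\Id$.
\begin{itemize}
\item[(a)] If $s=1/k$ with $k\in\N$, there is such a triple of size $k$ with $t=0$ in which $1+s$ has total multiplicity $k$.
\item[(b)] If $6/s\notin\N$, there is $t_0>0$ such that every such triple with $|t|<t_0$ consists of zero matrices.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Say that a triple has type $(p,q,r)$ if its spectra lie in $\{0,p,p+q\}$ and its sum is $\rho\,\Id$, where $\rho=p+q+r$. Suppose that $p,q,r>0$, and let $(M_0,M_1,M_2)$ be the total multiplicities of the three eigenvalues.

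The map $Jv=\rho^{-1/2}(X_i^{1/2}v)_i$ is an isometry into $\bigoplus_i\operatorname{ran}X_i$. Let $P_i$ be the projection onto the $i$--th summand, and let $X_i'$ be the compression of $\rho P_i$ to $(\operatorname{ran}J)^\perp$. Then $\sum_iX_i'=\rho\,\Id$. The nonzero eigenvalues of $X_i'$ are, with multiplicity, those of $\rho P_i(\Id-JJ^*)P_i$, that is, of $\rho\,\Id-X_i$ on $\operatorname{ran}X_i$. Hence the matrices $(q+r)\Id-X_i'$ form a triple of type $(q,r,q+r-p)$, with multiplicities $(M_1,M_2,M_1+M_2-M_0)$.

Start from the scalars $(0,3,3)$, which have type $(2,1,3)$ and multiplicities $(1,0,2)$. After $2(k-1)$ steps we reach a triple of size $k$, type $(k+1,k,k+2)$ and multiplicities $(k,k-1,k+1)$. The matrices $\frac1k((k+1)\Id-X_i)$ are as required.

\smallskip
(b) By splitting into orthogonal summands we may assume that only scalars commute with all the $X_i$. Let $k$ be the size and $m_{ia}$ the nine multiplicities. The real space $V_i=\{[K,X_i]:K^*=-K\}$ has dimension $k^2-\sum_am_{ia}^2$. The sum maps $V_1\oplus V_2\oplus V_3$ onto the traceless Hermitian matrices, because a Hermitian matrix orthogonal to all the $V_i$ commutes with all the $X_i$. Its kernel contains the triples $([K,X_i])_i$, which form a space of dimension $k^2-1$. Thus $3k^2-\sum m_{ia}^2\geq2(k^2-1)$, that is,
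\[
\sum_{i,a}\Big(m_{ia}-\frac k3\Big)^2\leq2\,.
\]
Let $M_+$ and $M_-$ be the total multiplicities of $1+s$ and $-1$. The Cauchy--Schwarz inequality gives $|M_+-k|\leq2$ and $|M_+-M_-|\leq3$. Since $kt=sM_++M_+-M_-$, we get $|t-s|\leq4/k$. So only finitely many values of $t$ occur in $(-\frac s2,\frac s2)$, and there is $t_0>0$ such that $|t|<t_0$ implies $t=0$. In that case $sM_+=M_--M_+\in\{0,1,2,3\}$. As $6/s\notin\N$, this forces $M_+=M_-=0$.
\end{proof}

\end{document}
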